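\documentclass{amsart}
\usepackage{geometry}
\usepackage{amsthm,amssymb,booktabs}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dR}{d_{\texttt{RID}}}
\newcommand{\Pc}{P^{(\texttt{c})}}
\newcommand{\Pn}{P^{(\texttt{n})}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title[Neighbors of noisy patches]{Neighbors of Noisy Patches: The Mean Distance Controls Both Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Lin, Minasian, Qi and Wu on the vector nonlocal Euclidean median asserts that, under the rotationally invariant distance (RID), close patches stay close and distant patches stay distant when noise is added. We replace its covariance calculation by one short Gaussian inequality, which needs the mean of the squared distance but not its variance. This proves the assertion about close patches in full, with the printed constants. It also proves the assertion about distant patches for each fixed rotation, which is what the original argument establishes. For the minimum over all rotations, the latter assertion is false as printed. We give a counterexample, and we recover the printed bounds when the orbit of the patch is not exponentially long in the number of pixels.
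\end{abstract}

\section{Introduction}

Nonlocal denoising estimates a pixel from other pixels whose surrounding patches look alike. The nonlocal mean of Buades et al.\ \cite{BCM} takes a weighted average, and the nonlocal Euclidean median of Chaudhury and Singer \cite{CS} takes a weighted median. Lin et al.\ \cite{LMQW} compare patches up to a rotation, through the \textit{rotationally invariant distance} (RID). All of these methods select neighbors from noisy data, so one has to know whether the selection reflects the clean image.

The distance between noisy patches has been studied from several directions. For identical clean patches and no rotation, Wu et al.\ \cite{WTNN} found its first two moments by counting shared pixels. De Bortoli et al.\ \cite{DDGL} use its law as a Gaussian quadratic form to test for redundancy. El Karoui and Wu \cite[Theorem 2.1]{EW} gave asymptotic bounds, uniform over a finite set of rotations, for images with independent noise. The result that concerns us is \cite[Theorem 11]{LMQW}, which allows both overlap and rotation and has explicit constants. Its first half says that a clean RID below $\epsilon$ probably gives a noisy RID below $2\epsilon$. Its second half says that a clean RID above $2\epsilon$ probably gives a noisy RID above $\epsilon$. The proof sorts the shared pixels into three sets, computes the exact variance of the squared distance term by term, and applies the one-sided Chebyshev inequality. We know of no other proof in the literature.

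In this paper we show that the variance is not needed. The squared norm of a Gaussian vector obeys a one-sided Chebyshev inequality in which a multiple of the \emph{mean} takes the place of the variance. We prove this from scratch with the rotation argument of Maurey and Pisier \cite{Pisier}. Each of the four bounds in \cite[Theorem 11]{LMQW} then follows by comparing two fractions. This gives the first half at full strength, and the second half for every fixed rotation.

The second half cannot be proved at its printed strength, because it is false in the model of \cite{LMQW}. The argument there passes from a probability bound for each rotation to the same bound for the minimum over rotations. The minimizing rotation, however, depends on the noise and can fit it; see \cite{YL} for a study of such fitting in Procrustes problems. We give a counterexample. We then prove the printed bounds for the RID itself under one additional hypothesis, which limits the length of the orbit of the patch.

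Section \ref{sec:model} recalls the model. Section \ref{sec:simple} contains the whole of the simplified proof. Section \ref{sec:min}, which goes beyond what is proved in \cite{LMQW}, contains the counterexample and the corrected second half. Section \ref{sec:end} discusses the scope of the results.

\begin{table}[htbp]
\caption{Notation}
\begin{tabular}{rl}
\toprule
$q$ & patch width, an odd integer with $q\geq3$\\
$\sigma>0$ & standard deviation of the noise in one pixel\\
$\Pc_i,\ \Pn_i\in\RR^{q^2}$ & clean and noisy patches centered at the $i$-th pixel\\
$O.P$ & the patch $P$ rotated by $O\in SO(2)$\\
$\|\cdot\|$ & Euclidean norm\\
\bottomrule
\end{tabular}
\end{table}

\section{Mathematical Model}
\label{sec:model}

We follow \cite[Section 2]{LMQW}, with the distance between adjacent pixels as the unit of length. The clean image is a function $\iota\in L^2(\RR^2)$. The noise is a white noise $\Phi$, that is, a centered Gaussian random distribution with $\EE\,\Phi(\varphi)\Phi(\varphi')=\int\varphi\varphi'$. Pixels are located at points $\mathbf{x}_i\in\mathbb{Z}^2$, and $\mathbf{s}_1,\ldots,\mathbf{s}_{q^2}$ are the points of the $q\times q$ integer grid centered at the origin. Samples are taken with a smooth mollifier $\eta\geq0$ of integral $1$, supported in the disk of radius $h$ about the origin. In \cite{LMQW} the radius is much smaller than the pixel spacing; to be definite, we take $h\leq1/(4q)$.

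\begin{defn}[{\cite[Definitions 6--8]{LMQW}}]\label{def:patch}
For $O\in SO(2)$, let $\varphi^O_{j,a}(\mathbf{y}):=\eta(O(\mathbf{y}-\mathbf{x}_j)-\mathbf{s}_a)$ and
\[
O.\Pc_j(a):=\int\iota\,\varphi^O_{j,a},\qquad
O.\xi_j(a):=\frac{\Phi(\varphi^O_{j,a})}{\|\eta\|_{L^2}},\qquad
O.\Pn_j:=O.\Pc_j+\sigma\,O.\xi_j.
\]
We omit $O$ when it is the identity. For two clean or two noisy patches,
\[
\dR(P_i,P_j):=\min_{O\in SO(2)}\|P_i-O.P_j\|.
\]
Two patches do not overlap if the disks from which their rotations are sampled are disjoint.
\end{defn}

Fix $i\neq j$; when $i=j$, both the clean and the noisy RID vanish. The simplified proof uses only two properties of the noise, valid for every $O$.
\begin{itemize}
\item[(N1)] $\xi_i$ and $O.\xi_j$ are jointly Gaussian, each is a standard Gaussian vector, and they are independent if the patches do not overlap.
\item[(N2)] $0\leq\EE\langle\xi_i,O.\xi_j\rangle\leq1$.
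\end{itemize}
The proof in \cite{LMQW} adopts the convention that two noise samples are either identical or independent. Under that convention, (N2) says that at most one pixel is matched with itself.

Both properties also hold exactly in Definition \ref{def:patch}. Property (N1) follows from disjointness of supports. For (N2), the $a$-th term of the inner product has mean in $[0,1]$, and this mean vanishes unless $\|\mathbf{x}_i-\mathbf{x}_j+(I-O^{-1})\mathbf{s}_a\|\leq2h$. The matrix $I-O^{-1}$ is a multiple of a rotation. Two such indices would therefore force its norm to be at most $4h$, and give the contradiction $1\leq\|\mathbf{x}_i-\mathbf{x}_j\|\leq2h+4h(q-1)<1$.

\section{Theoretical Analysis}

The four lower bounds printed in \cite[Theorem 11]{LMQW} are
\begin{align*}
A&:=\left(1+8\sigma^2\frac{2\epsilon^2+\sigma^2(2q^2-q)}{(3\epsilon^2-2\sigma^2(q^2-1))^2}\right)^{-1},&
A_0&:=\left(1+8\sigma^2\frac{\epsilon^2+\sigma^2q^2}{(3\epsilon^2-2\sigma^2q^2)^2}\right)^{-1},\\
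B&:=\left(1+8\sigma^2\frac{2D^2+\sigma^2(2q^2-q)}{(3D^2/4+2\sigma^2(q^2-1))^2}\right)^{-1},&
B_0&:=\left(1+8\sigma^2\frac{D^2+\sigma^2q^2}{(3D^2/4+2\sigma^2q^2)^2}\right)^{-1}.
\end{align*}
Here $\epsilon>0$, and $D$ is the distance between the clean patches, written $\|P\|$ in \cite{LMQW}. The bounds $A,A_0$ concern close patches, the bounds $B,B_0$ concern distant patches, and the subscript $0$ marks the case without overlap. Note that $B_0\geq B$.

The bounds do not change when intensities, $\epsilon$ and $\sigma$ are multiplied by the same number, so we take $\sigma=1$ in all proofs. Write
\[
Y_O:=\Pn_i-O.\Pn_j=(\Pc_i-O.\Pc_j)+(\xi_i-O.\xi_j).
\]
By (N1), $Y_O$ is Gaussian, and $\langle u,Y_O\rangle$ is a difference of two variables of variance $\|u\|^2$. By (N2), $\EE\|\xi_i-O.\xi_j\|^2$ lies between $2q^2-2$ and $2q^2$. Hence
\begin{equation}\label{eq:facts}
\mathrm{Var}\langle u,Y_O\rangle\leq L\|u\|^2,\qquad
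2(q^2-1)\leq\EE\|Y_O\|^2-\|\Pc_i-O.\Pc_j\|^2\leq2q^2,
\end{equation}
with $L=4$. Without overlap we may take $L=2$, and the last inequality is an equality.

\subsection{Neighborhoods from the mean distance}
\label{sec:simple}

\begin{lem}\label{lem:tail}
Let $Y$ be a nonconstant Gaussian vector with $\mathrm{Var}\langle u,Y\rangle\leq L\|u\|^2$ for all $u$, and let $m:=\EE\|Y\|^2$. For every $\tau>0$, both $\Pr(\|Y\|^2<m+\tau)$ and $\Pr(\|Y\|^2>m-\tau)$ are at least
\[
\left(1+\frac{\pi Lm}{2\tau^2}\right)^{-1}.
\]
\end{lem}

\begin{rmk}
The path $Y_\alpha$ below, and the estimate along it, are the Maurey--Pisier proof of the Gaussian $L^1$ Poincar\'e inequality \cite{Pisier}; see \cite{BV} for a recent account. Deriving tail bounds from such inequalities is classical \cite{BH}, and composing first with a monotone function is a familiar device \cite{Fresen}. We choose that function so that the result has the form of the one-sided Chebyshev inequality.
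\end{rmk}

\begin{proof}
Let $T:=\pm(\|Y\|^2-m)$, with either sign. It has mean zero and no atoms. Put $G(t):=\Pr(T\geq t)$ and $p:=G(\tau)$, and assume $p>0$, as otherwise there is nothing to prove. Let $H$ be a Lipschitz function with $H'(t)=1/G(t)$ for $t<\tau$ and $H'(t)=0$ for $t>\tau$. Since $G(T)$ is uniform on $[0,1]$,
\begin{equation}\label{eq:H}
\EE H'(T)^2=\int_p^1\frac{du}{u^2}=\frac{1-p}{p}.
\end{equation}

Take independent copies $W,W'$ of $Y-\EE Y$. Set $Y_\alpha:=\EE Y+W\cos\alpha+W'\sin\alpha$, and define $T_\alpha$ from $Y_\alpha$ as above. Then $T_0$ and $T_{\pi/2}$ are independent copies of $T$, so a number $t$ lies between them with probability $2G(t)(1-G(t))$. Thus
\[
\EE|H(T_{\pi/2})-H(T_0)|=2\int_{-\infty}^{\tau}(1-G(t))\,dt=2\,\EE(\tau-T)_+\geq2\tau.
\]
On the other hand, $Y_\alpha$ is a copy of $Y$, and its derivative $\dot Y_\alpha$ is a copy of $W$ independent of $Y_\alpha$. Given $Y_\alpha$, the variable $\dot T_\alpha=\pm2\langle Y_\alpha,\dot Y_\alpha\rangle$ is a centered Gaussian, with mean absolute value at most $2\sqrt{2L/\pi}\,\|Y_\alpha\|$. By the Cauchy--Schwarz inequality and \eqref{eq:H},
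\[
2\tau\leq\int_0^{\pi/2}\EE\big[H'(T_\alpha)|\dot T_\alpha|\big]\,d\alpha
\leq\sqrt{2\pi L}\;\EE\big[H'(T)\|Y\|\big]
\leq\sqrt{2\pi Lm\,\frac{1-p}{p}}.
\]
Solving for $1-p$ gives the claim.
\end{proof}

\begin{thm}\label{thm:main}
Take two patches satisfying \textup{(N1)} and \textup{(N2)}.
\begin{enumerate}
\item[(i)] If $\dR(\Pc_i,\Pc_j)<\epsilon$ and $\sigma q<\epsilon$, then
\[
\Pr\big(\dR(\Pn_i,\Pn_j)<2\epsilon\big)>A.
\]
\item[(ii)] If $O\in SO(2)$ and $D:=\|\Pc_i-O.\Pc_j\|>2\epsilon$, then
\[
\Pr\big(\|\Pn_i-O.\Pn_j\|>\epsilon\big)>B.
\]
\end{enumerate}
Without overlap, $A$ and $B$ may be replaced by $A_0$ and $B_0$. Moreover, $A$ decreases with $q$ in the range $\sigma q<\epsilon$, and $B$ increases with $q$.
\end{thm}

\begin{rmk}
Part \textup{(i)} is the first half of \cite[Theorem 11]{LMQW}. The original computation yields it only with $q^2$ in place of $q^2-1$ in $A$, since it may happen that no pixel is matched with itself. Lemma \ref{lem:tail} is strong enough to give the printed constant. With $O$ the identity, part \textup{(ii)} is the second half for the Euclidean distance used in \cite{BCM,CS}.
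\end{rmk}

\begin{proof}
We apply Lemma \ref{lem:tail} to $Y_O$, using \eqref{eq:facts} and the inequality $13q^2\leq8(2q^2-q)$, valid for $q\geq3$.

(i) Let $O$ attain the clean RID. The noisy RID is at most $\|Y_O\|$, and $m<\epsilon^2+2q^2$. Take $\tau:=4\epsilon^2-m$, so that $\tau>\tau_0:=3\epsilon^2-2q^2>9$. Without overlap,
\[
\frac{\pi Lm}{2\tau^2}<\frac{\pi(\epsilon^2+2q^2)}{\tau_0^2}<\frac{8(\epsilon^2+q^2)}{\tau_0^2},
\]
which gives $A_0$. In general, since $(1+2/\tau_0)^2<3/2$ and $q<\epsilon$,
\[
\frac{\pi Lm}{2\tau^2}<\frac{3\pi(\epsilon^2+2q^2)}{(\tau_0+2)^2}<\frac{16\epsilon^2+13q^2}{(\tau_0+2)^2},
\]
which gives $A$.

(ii) Take $\tau:=m-D^2/4$, so that $m-\tau>\epsilon^2$. Without overlap, $\tau=3D^2/4+2q^2$ and $\pi Lm/2=\pi(D^2+2q^2)<8(D^2+q^2)$, which gives $B_0$. In general, $\tau\geq3D^2/4+2(q^2-1)$ and $\pi Lm/2\leq2\pi(D^2+2q^2)<16D^2+13q^2$, which gives $B$.

Finally, as $q$ grows, the numerator of the fraction in $A$ increases and its denominator decreases. The fraction in $B$ is $U/V^2$, where $U'<4q=V'$ and $V<2U$, so it decreases.
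\end{proof}

\subsection{The minimum over rotations}
\label{sec:min}

The second half of \cite[Theorem 11]{LMQW} claims that if $D:=\dR(\Pc_i,\Pc_j)>2\epsilon$, then
\begin{equation}\label{eq:claim}
\Pr\big(\dR(\Pn_i,\Pn_j)>\epsilon\big)>B,\quad\text{with $B_0$ in place of $B$ when there is no overlap.}
\end{equation}
This does not follow from Theorem \ref{thm:main}(ii), because the event in \eqref{eq:claim} is the intersection of the events there over all $O$.

\begin{prop}\label{prop:false}
For every odd $q\geq3$ and every $\epsilon>\sigma q$, there are a smooth image and two patches without overlap such that $D=3\epsilon$ and, for every radial mollifier of sufficiently small radius,
\[
\Pr\big(\dR(\Pn_i,\Pn_j)>\epsilon\big)<\tfrac14,\qquad\text{whereas}\qquad B_0\geq B>\tfrac12.
\]
\end{prop}

\begin{proof}
Take $\|\mathbf{x}_i-\mathbf{x}_j\|>4q$. Choose a smooth, compactly supported $\iota$ that vanishes within distance $q$ of $\mathbf{x}_i$ and within distance $1/4$ of $\mathbf{x}_j$, and equals $\beta:=3\epsilon/\sqrt{q^2-1}$ where $3/4\leq\|\mathbf{y}-\mathbf{x}_j\|\leq q$. Then $\Pc_i=0$, and for every $O$ the patch $O.\Pc_j$ is $0$ at the center and $\beta$ elsewhere. Thus $D=3\epsilon>3q\geq9$, and
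\[
\frac1B-1\leq\frac{24D^2}{(3D^2/4)^2}<1.
\]

Choose rotations $O_1,\ldots,O_M$ such that the points $O_k^{-1}\mathbf{s}_a$ with $\mathbf{s}_a\neq0$ are all distinct. For small $h$, the mollifiers at these points have disjoint supports. The central entry of $Y_{O_k}$ is a variable $Z\sim\mathcal{N}(0,2)$ that does not depend on $k$. Call the vector of the remaining entries $Z_k$. Given $\xi_i$, the $Z_k$ are independent and identically distributed Gaussian vectors with identity covariance, and their law does not involve $h$. Hence $\delta_M:=\Pr(\min_k\|Z_k\|>1)$ does not involve $h$ and tends to $0$ as $M\to\infty$. Now
\[
\Pr\big(\dR(\Pn_i,\Pn_j)>\epsilon\big)\leq\Pr(Z^2>\epsilon^2-1)+\delta_M\leq\frac{2}{\epsilon^2-1}+\delta_M.
\]
Since $\epsilon>3$, the right side is below $1/4$ for large $M$.
\end{proof}

For the bound $B_0$, the hypothesis printed in \cite{LMQW} is $D>\epsilon$, while the proof there uses $D>2\epsilon$. The former is a misprint, since with it the bound fails even for one rotation. Indeed, rescale the image above so that $D=\epsilon+\sigma^2$, and let $\sigma\to0$. Then $\Pr(\|\Pn_i-\Pn_j\|>\epsilon)\to1/2$, while $B_0\to1$.

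In Proposition \ref{prop:false}, the rotating patch passes through a very large number of independent noise samples. To exclude this, let $R_\theta$ be the rotation by $\theta$, and measure the length of the smooth closed curve $\theta\mapsto R_\theta.\Pn_j$ by
\[
\Lambda:=\frac1\sigma\int_0^{2\pi}\Big(\EE\big\|\partial_\theta\big(R_\theta.\Pn_j\big)\big\|^2\Big)^{1/2}d\theta.
\]

\begin{thm}\label{thm:uniform}
Suppose that $D:=\dR(\Pc_i,\Pc_j)>2\epsilon$, and let $K:=1+q\Lambda$. Then, with or without overlap,
\begin{equation}\label{eq:uniform}
\Pr\big(\dR(\Pn_i,\Pn_j)\leq\epsilon\big)\leq2K\,3^{-(q^2-1)/4}\,e^{-D^2/(128\sigma^2)}.
\end{equation}
In particular, $\Pr\big(\dR(\Pn_i,\Pn_j)>\epsilon\big)>B_0\geq B$ whenever
\begin{equation}\label{eq:K}
K\leq\frac{3^{(q^2-1)/4}}{2q^2}.
\end{equation}
If the noisy distance is minimized over a fixed finite set of rotations, the same conclusions hold with $K$ equal to the size of that set.
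\end{thm}

\begin{rmk}
The right side of \eqref{eq:K} exceeds $14$ for $q=5$, $5000$ for $q=7$, $2\times10^7$ for $q=9$, and $3\times10^{17}$ for $q=13$, the width used in the experiments of \cite{LMQW}. By comparison, differentiating $\varphi^{R_\theta}_{j,a}$ shows that for a bounded image
\[
\Lambda\leq2\pi q^2\left(\frac{\|\iota\|_{L^\infty}}{\sigma}\|\nabla\eta\|_{L^1}+\frac{\|\nabla\eta\|_{L^2}}{\|\eta\|_{L^2}}\right),
\]
which is of order $q^2h^{-1}(1+\|\iota\|_{L^\infty}/\sigma)$ for a mollifier of fixed shape. The proof below combines a Chernoff bound with the idea, used by Davies \cite{Davies}, of controlling an extremum through an expected variation. For finite sets it is a union bound, as in \cite{EW}.
\end{rmk}

\begin{proof}
Fix $O$. In an eigenbasis of its covariance, $Y_O$ has independent entries with laws $\mathcal{N}(\mu_a,\lambda_a)$. By \eqref{eq:facts}, $0\leq\lambda_a\leq4$ and $\sum\lambda_a\geq2(q^2-1)$; also $\sum\mu_a^2\geq D^2$. Since $1+\lambda/2\geq3^{\lambda/4}$ on $[0,4]$,
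\[
\EE e^{-\|Y_O\|^2/4}=\prod_a\Big(1+\frac{\lambda_a}{2}\Big)^{-1/2}e^{-\mu_a^2/(4+2\lambda_a)}\leq3^{-(q^2-1)/4}e^{-D^2/12}.
\]
Let $\rho:=(D+1)/2$. Markov's inequality and $6D\leq D^2/2+18$ give
\begin{equation}\label{eq:ball}
\Pr(\|Y_O\|\leq\rho)\leq p:=3^{-(q^2-1)/4}e^{7/16-D^2/96}<1.
\end{equation}
For a finite set of rotations, a union bound now gives \eqref{eq:uniform}.

For the whole group, write $Y(\theta):=Y_{R_\theta}$ and $r:=2(q^2-1)$. A standard Gaussian variable $g$ satisfies $\EE g^r=(r-1)!!\leq(r/2)^{r/2}$. Therefore
\[
\|\mu+sg\|_{L^r}\leq|\mu|+|s|\sqrt{q^2-1}\leq q\sqrt{\mu^2+s^2}.
\]
Applying this to each entry of the Gaussian vector $Y'(\theta)$, and then Minkowski's inequality in $L^{r/2}$, we get $(\EE\|Y'(\theta)\|^r)^{1/r}\leq q(\EE\|Y'(\theta)\|^2)^{1/2}$.

Suppose that the noisy RID is at most $\epsilon$, which is less than $\rho-1/2$. Then either $\|Y(0)\|\leq\rho$, or the closed curve $Y$ travels a length of at least $1$ inside the ball of radius $\rho$, since it must reach radius $\epsilon$ and return. By Markov's and H\"older's inequalities and \eqref{eq:ball},
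\[
\Pr\big(\dR(\Pn_i,\Pn_j)\leq\epsilon\big)\leq p+\int_0^{2\pi}\EE\big[\|Y'(\theta)\|\mathbf{1}_{\{\|Y(\theta)\|\leq\rho\}}\big]\,d\theta\leq(1+q\Lambda)\,p^{1-1/r}.
\]
This proves \eqref{eq:uniform}, because $1-1/r>3/4$ and $3^{1/8}e^{7/16}<2$.

Finally, the Cauchy--Schwarz inequality gives $(3D^2/4+2q^2)^2\leq(9D^2/16+4q^2)(D^2+q^2)$. Since $q^2\geq9$,
\[
\frac{1}{1-B_0}\leq1+\frac{q^2}{2}+\frac{9D^2}{128}<q^2e^{D^2/128}.
\]
Under \eqref{eq:K}, the right side of \eqref{eq:uniform} is thus smaller than $1-B_0$.
\end{proof}

\section{Conclusion and Discussion}
\label{sec:end}

Everything that the original proof of \cite[Theorem 11]{LMQW} establishes follows from Lemma \ref{lem:tail} and the two estimates \eqref{eq:facts}, with no description of the overlap beyond (N2). We close with three comments on the scope of this result.

First, the original variance calculation could be shortened by the standard identity $\mathrm{Var}\|Y\|^2=4\mu^T\Sigma\mu+2\,\mathrm{tr}\,\Sigma^2$ for $Y\sim\mathcal{N}(\mu,\Sigma)$. That route still requires an estimate of $\mathrm{tr}\,\Sigma^2$, and it inherits the loss in the constant $A$. Lemma \ref{lem:tail} avoids both.

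Second, the assertion about distant patches is obtained for the RID only under \eqref{eq:K}. Some additional hypothesis is necessary by Proposition \ref{prop:false}, but we do not claim that \eqref{eq:K} is optimal. In particular, it cannot be met when $q=3$.

Third, the counterexample concerns Definition \ref{def:patch}, in which a rotated patch is resampled from the noisy image. One could instead let $SO(2)$ act continuously by orthogonal matrices on the $q^2$ recorded values. A nontrivial action of this kind produces partial correlations between overlapping patches, which the convention of \cite{LMQW} excludes. It is therefore a different model, and we do not decide whether \eqref{eq:claim} holds there without a bound on the orbit.

\begin{thebibliography}{99}

\bibitem{BH} S.~G. Bobkov and C.~Houdr\'e. Isoperimetric constants for product probability measures. \emph{Ann. Probab.}, 25:184--205, 1997.

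\bibitem{BV} S.~G. Bobkov and B.~Volzone. On Gilles Pisier's approach to Gaussian concentration, isoperimetry and Poincar\'e-type inequalities. arXiv:2311.03506, 2023.

\bibitem{BCM} A.~Buades, B.~Coll, and J.-M. Morel. A non-local algorithm for image denoising. In \emph{Proc. IEEE CVPR}, volume~2, pages 60--65, 2005.

\bibitem{CS} K.~N. Chaudhury and A.~Singer. Non-local Euclidean medians. arXiv:1207.3056, 2012.

\bibitem{Davies} R.~B. Davies. Hypothesis testing when a nuisance parameter is present only under the alternative. \emph{Biometrika}, 74:33--43, 1987.

\bibitem{DDGL} V.~De Bortoli, A.~Desolneux, B.~Galerne, and A.~Leclaire. Patch redundancy in images: a statistical testing framework and some applications. arXiv:1904.06428, 2019.

\bibitem{EW} N.~El Karoui and H.-T. Wu. Connection graph Laplacian methods can be made robust to noise. arXiv:1405.6231, 2014.

\bibitem{Fresen} D.~J. Fresen. Variations and extensions of the Gaussian concentration inequality, Part I. arXiv:1812.10938, 2018.

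\bibitem{LMQW} C.-Y. Lin, A.~Minasian, X.~J. Qi, and H.-T. Wu. Vector nonlocal Euclidean median: fiber bundle captures the nature of patch space. arXiv:1611.05073, 2016.

\bibitem{Pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, pages 167--241. Springer, 1986.

\bibitem{WTNN} Y.~Wu, B.~Tracey, P.~Natarajan, and J.~P. Noonan. Probabilistic non-local means. arXiv:1302.5762, 2013.

\bibitem{YL} J.~Yin and S.~Ling. Statistical analysis of the structure from noise phenomenon in generalized Procrustes problems. arXiv:2611.13546, 2026.

\end{thebibliography}

\end{document}
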